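# SEMIDEFINITE NON-REPRESENTABILITY OF THE TRACE OF POWERS OF A PRODUCT OF TWO MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The function that maps two positive definite $n\times n$ matrices $A,B$ to $\operatorname{tr}((AB)^s)$ is convex for $s<0$ and concave for $0<s\le 1/2$. We prove that, for $n\ge6$, none of these functions is semidefinite representable except for $s=1/2$. More generally, for $n\ge 6$, the function $\operatorname{tr}\varphi(AB)$ is semidefinite representable only when $\varphi(t)=a\sqrt t+b$. The obstruction is quantitative. No semidefinite representable function, whatever the size of its representation, approximates the convex rational function $\operatorname{tr}(A^{-1}B^{-1})$ on its whole domain within a factor smaller than $\lfloor n/2\rfloor-1$, whereas the factor $n$ is achievable. For $n\ge6$ and $1<k<n$, the sum of the $k$ smallest symplectic eigenvalues of a positive definite $2n\times 2n$ matrix has no such approximation within any constant factor.

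**Key words.** Semidefinite optimization, power function, spectrahedral shadow, symplectic eigenvalues.

**AMS subject classifications.** 90C22, 15A42, 14P10.

## 1. Introduction

A convex function can be handed to a semidefinite solver once its epigraph has been described by linear matrix inequalities. Such descriptions are known for many convex functions of matrices [3]. Baes [2] gave a very short one for the trace of any integer power of a positive definite matrix, and hence for the trace of any Laurent polynomial with nonnegative coefficients. We ask what remains of this result when the matrix is replaced by a product of two positive definite matrices. Convexity survives for all negative powers. We show that, from dimension six on, representability is lost for all of them.

We write $\mathbf S^n$ for the space of real symmetric $n\times n$ matrices and $\mathbf S^n_{++}$ for the cone of positive definite ones. The Frobenius scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Semicolons stack blocks vertically.

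**Definition 1.1.** *A set $Q\subseteq\mathbf R^N$ is* semidefinite representable (SDr) *if there are affine maps $\pi:\mathbf R^p\to\mathbf R^N$ and $\mathcal A:\mathbf R^p\to\mathbf S^d$ such that*
$$Q=\{\pi(y):\mathcal A(y)\succeq0\}.$$
*A convex function is SDr if its epigraph is, and a concave function is SDr if its hypograph is.*

The integers $p$ and $d$ are unrestricted. SDr sets are convex and semialgebraic, and finite intersections, affine images and affine preimages of SDr sets are SDr. They need not be closed; for instance, $\mathbf S^n_{++}$ is SDr. Our negative results, stated for positive definite arguments, therefore also hold for the closures of the epigraphs and hypographs concerned.

Section 2 states the results. Section 3 derives a necessary condition for representability, and Section 4 applies it.

## 2. Power traces of a product

Let $\mathcal P:=\mathbf S^n_{++}\times\mathbf S^n_{++}$. For $(A,B)\in\mathcal P$, the eigenvalues of $AB$ are positive, and we denote their square roots by $\nu_1\le\dots\le\nu_n$. These are also the symplectic eigenvalues of $\operatorname{diag}(A,B)$. We study the functions
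$$\operatorname{tr}\varphi(AB)=\sum_{i=1}^n\varphi(\nu_i^2),\qquad f_s(A,B):=\operatorname{tr}((AB)^s),\qquad \sigma_k(A,B):=\nu_1+\dots+\nu_k .$$
All of them are *invariant* under the linear action of $\mathrm{GL}_n$ on $\mathbf S^n\times\mathbf S^n$ given by
$$G\cdot(A,B):=(GAG^T,\;G^{-T}BG^{-1}).$$

Their convexity properties follow from a minimum principle for symplectic eigenvalues, due to Hiroshima [11] and to Bhatia and Jain [4]. We recall the case we need, with a proof.

**Lemma 2.1.** *For $(A,B)\in\mathcal P$,*
$$\sigma_k(A,B)=\min\Big\{\tfrac12\operatorname{tr}(V^TAV)+\tfrac12\operatorname{tr}(U^TBU):\ U,V\in\mathbf R^{n\times k},\ U^TV=I_k\Big\}.$$
*Hence $\sigma_k$ is concave, and so is $\sum_if(\nu_i)$ for every concave nondecreasing $f$.*

*Proof.* Both sides are invariant. Every orbit contains the pair $(\Lambda,\Lambda)$ with $\Lambda=\operatorname{diag}(\nu)$, and there the value $\sigma_k$ is attained by taking for $U=V$ the first $k$ columns of $I_n$.

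For any feasible $U,V$, put $A':=V^TAV$ and $B':=(V^TB^{-1}V)^{-1}$. Since $B\succeq VB'V^T$, we have $U^TBU\succeq B'$. The nuclear norm of $A'^{1/2}B'^{1/2}$ equals $\sum_j\nu_j(A',B')$ and is at most $(\operatorname{tr}A'+\operatorname{tr}B')/2$. Finally, the Courant–Fischer theorem for the quotient $x^TAx/x^TB^{-1}x$, restricted to the range of $V$, gives $\nu_j(A',B')\ge\nu_j(A,B)$. This proves the formula.

The last claim follows from the concavity of all the $\sigma_k$ by weak majorization [12]. ∎

Thus $f_s$ is convex for $s<0$ and concave for $0<s\le1/2$. This is well known. The case $s=-1$ follows from the convexity of $A^{-1}\otimes B^{-1}$, proved by Ando [1]. The general case belongs to the theory of the functions $\operatorname{tr}(B^{q/2}A^pB^{q/2})^s$; see Hiai [10] and Zhang [18].

The two extreme partial sums are SDr:
$$\sigma_1=\max\left\{x:\begin{pmatrix}A&xI\\xI&B\end{pmatrix}\succeq0\right\},\qquad
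\sigma_n=f_{1/2}=\max\left\{\operatorname{tr}Z:\begin{pmatrix}A&Z\\Z^T&B\end{pmatrix}\succeq0\right\}.\tag{1}$$
The first formula is the Schur complement lemma. The second is the standard semidefinite program for the fidelity [17]. When $n\le2$, (1) and weak majorization represent $f_s$ for every rational $s\le 1/2$.

Earlier work would suggest the same answer for every $n$. For one matrix, $\operatorname{tr}\varphi(X)$ is SDr for every convex semialgebraic $\varphi$, by the construction of Ben-Tal and Nemirovski [3, Section 4.2] and Scheiderer's theorem on convex sets in the plane [15]. After [2], representations were obtained for the convex or concave rational matrix powers and geometric means [9, 14], and for Lieb's function $\operatorname{tr}(A^{1-t}B^t)$ with rational $t\in[-1,2]$ [8].

Convex semialgebraic sets that are not SDr do exist. Scheiderer [16] found the first ones, among them cones of nonnegative polynomials. Later examples include separable states [7], copositive matrices [6] and certain hyperbolicity cones [13]. To our knowledge, none of the classical convex trace functions with rational exponents was known to be an example.

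**Theorem 2.2.** *Let $n\ge6$ and $\varphi:(0,\infty)\to\mathbf R$. The function $\operatorname{tr}\varphi(AB)$ on $\mathcal P$ has an SDr epigraph or an SDr hypograph if and only if $\varphi(t)=a\sqrt t+b$ for some $a,b\in\mathbf R$.*

In particular, for $n\ge6$, every nonzero finite sum $\sum_{k\ge1}a_k\operatorname{tr}((AB)^{-k})$ with $a_k\ge0$ is a convex rational function that is not SDr. The matrix epigraph of Ando's map is not SDr either, because $f_{-1}=\operatorname{vec}(I)^T(A^{-1}\otimes B^{-1})\operatorname{vec}(I)$.

The next theorem determines, up to a bounded factor, how well $f_s$ can be approximated for rational $s$.

**Theorem 2.3.** *Let $n\ge6$, $s<1/2$, $s\neq0$, and $\rho:=\min\{1,1-2s\}$. Let $h$ be an SDr function on $\mathcal P$, convex if $s<0$ and concave if $s>0$. If $f_s\le h\le\kappa f_s$ on $\mathcal P$, then*
$$\kappa\ \ge\ \big(\lfloor n/2\rfloor-1\big)^{\rho}.$$
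*For rational $s$, such a function exists with $\kappa=n^\rho$.*

The construction of [3] rests on the representability of partial sums of eigenvalues. For products, this step fails for every partial sum not covered by (1).

**Theorem 2.4.** *Let $n\ge6$ and $1<k<n$. There is no concave SDr function $h$ such that $\sigma_k\le h\le\kappa\sigma_k$ on $\mathcal P$ for some constant $\kappa$.*

By restriction to a linear subspace, the negative statements in these theorems extend to complex Hermitian pairs. They extend in the same way to the corresponding functions of the symplectic eigenvalues of a general matrix in $\mathbf S^{2n}_{++}$.

## 3. A necessary condition for semidefinite representability

Write $n=m+r+m$ with $m\ge1$ and $r\ge2$. For $X\in\mathbf R^{m\times r}$, $Y\in\mathbf R^{r\times m}$ and $Z\in\mathbf R^{m\times m}$, let
$$u(X,Y,Z):=\begin{pmatrix}I_m&X&Z\\0&I_r&Y\\0&0&I_m\end{pmatrix}.$$
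These matrices form a group, and
$$u(X,Y,Z)^{-1}=u(-X,-Y,XY-Z).\tag{2}$$

Let $\zeta$ be uniformly distributed on $\{-1,1\}^m$, and let $e_1$ be the first basis vector of $\mathbf R^r$. The matrix $Y_\zeta:=\sqrt2\,e_1\zeta^T$ satisfies
$$\mathbf E\,Y_\zeta=0,\qquad \mathbf E\,Y_\zeta^TY_\zeta=2I_m,\qquad Y_\zeta Y_\zeta^T=2m\,e_1e_1^T.\tag{3}$$
We set
$$u_\zeta:=u(-Y_\zeta^T,Y_\zeta,-I_m),\qquad v_\zeta:=u(Y_\zeta^T,-Y_\zeta,-I_m),$$
and define a linear map on $\mathbf S^n\times\mathbf S^n$ by
$$T(A,B):=\big(\mathbf E\,u_\zeta Au_\zeta^T,\ \mathbf E\,v_\zeta^TBv_\zeta\big).$$
It sends $\mathcal P$ into itself.

If $v_\zeta$ were the inverse of $u_\zeta$, then $Tz$ would be an average of points in the orbit of $z$, and $T$ could not decrease any concave invariant function. In general we only have $\mathbf E\,u_\zeta v_\zeta=I_n$. The following proposition says that an SDr set cannot detect the difference.

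**Proposition 3.1.** *Let $F:\mathcal P\to\mathbf R$ be concave and invariant, $z\in\mathcal P$ and $b\in\mathbf R$. If some SDr set $Q$ satisfies*
$$\mathrm{GL}_n\cdot z\ \subseteq\ Q\ \subseteq\ \{x\in\mathcal P:F(x)\ge b\},$$
*then $F(Tz)\ge b$.*

The proof uses two lemmas. The first adapts Scheiderer's method [16], which expands a semidefinite certificate in an infinitesimal neighbourhood of a generic point; see also [6, 7]. Here the point itself depends on the infinitesimal, so we work with Puiseux series. The facts we use about real closed fields can be found in [5].

**Lemma 3.2.** *Let $Q\subseteq\mathbf S^n\times\mathbf S^n$ be an SDr set containing $\mathrm{GL}_n\cdot z$. Let $\ell$ be an affine function with $\ell(G\cdot x)\ge0$ for all $G\in\mathrm{GL}_n$ and $x\in Q$. Then*
$$P(\eta):=\ell\big(u(\eta)\cdot z\big),\qquad\eta=(X,Y,Z),$$
*is a sum of squares of real polynomials.*

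*Proof.* By (2), $P$ is a polynomial, and we may assume that it is nonzero.

Represent $Q$ as in Definition 1.1. Restrict $y$ to the affine hull of $\{y:\mathcal A(y)\succeq0\}$, and compress $\mathcal A$ to its range at a relative interior point of this set. This makes the matrix inequality strictly feasible without changing $Q$.

For every real invertible $G$, there are now a vector $y$, matrices $C,R$ and a scalar $c$ such that
$$\pi(y)=G\cdot z,\qquad\mathcal A(y)=CC^T,\tag{4}$$
$$\ell\big(G^{-1}\cdot\pi(y')\big)=\operatorname{tr}\big(R^T\mathcal A(y')R\big)+c^2\quad\text{identically in }y'.\tag{5}$$
Indeed, (4) says that $G\cdot z\in Q$. Identity (5) is semidefinite duality for the function $x\mapsto\ell(G^{-1}\cdot x)$, which is nonnegative on $Q$. It amounts to finitely many equations between coefficients. By Tarski's transfer principle, (4) and (5) are solvable over any real closed field $\mathbf K\supseteq\mathbf R$, for every $G\in\mathrm{GL}_n(\mathbf K)$.

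We now choose $\mathbf K$ and $G$. Let $\xi$ be a new tuple of indeterminates of the same length as $\eta$. Let $\mathbf F$ be the real closure of $\mathbf R(\xi)$ for some ordering, and put
$$\mathbf K:=\bigcup_{N\ge1}\mathbf F((w^{1/N})),\qquad \mathcal R:=\bigcup_{N\ge1}\mathbf F[\eta]((w^{1/N})).$$
The field $\mathbf K$ of Puiseux series is real closed. It is a subring of $\mathcal R$, whose elements are Puiseux series with polynomial coefficients. We take
$$D:=\operatorname{diag}(wI_m,I_r,w^{-1}I_m),\qquad G:=u(\xi)D,$$
and fix a solution $y,C,R,c$ of (4) and (5) over $\mathbf K$.

Since $Du(X,Y,Z)D^{-1}=u(wX,wY,w^2Z)$, we can write
$$u(\xi)\,Du(\eta)D^{-1}=u(\xi+\theta),$$
where every component of $\theta$ lies in $w\,\mathbf R[\xi,\eta,w]$. The derivations $\partial/\partial\xi_i$ extend uniquely to commuting derivations of the algebraic extension $\mathbf F$. For $a\in\mathbf F$, define the Taylor series
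$$\tau(a):=\sum_\alpha\frac{\partial^\alpha a}{\alpha!}\,\theta^\alpha\ \in\ \mathbf F[\eta][[w]].$$
Each power of $w$ receives finitely many contributions, because $w$ divides $\theta$. By the Leibniz rule, $\tau$ is a ring homomorphism. It extends to a ring homomorphism $\tau:\mathbf K\to\mathcal R$ by
$$\tau\Big(\sum_ja_jw^{j/N}\Big):=\sum_j\tau(a_j)\,w^{j/N}.$$
This map fixes $\mathbf R$ and $w$, and sends $\xi$ to $\xi+\theta$. Therefore $\tau(G)=Gu(\eta)$.

The data $\pi$, $\mathcal A$ and $z$ are real, so applying $\tau$ to (4) gives
$$\pi(\tau(y))=G\cdot\big(u(\eta)\cdot z\big),\qquad\mathcal A(\tau(y))=\tau(C)\tau(C)^T.$$
We substitute $y'=\tau(y)$ in the polynomial identity (5), leaving its coefficients unchanged. This yields
$$P(\eta)=\sum_{i,j}\big(R^T\tau(C)\big)_{ij}^2+c^2\quad\text{in }\mathcal R.$$

Let $e$ be the smallest exponent of $w$ occurring in the elements being squared. The coefficient of $w^{2e}$ on the right is a sum of squares in $\mathbf F[\eta]$, and it is nonzero because $\mathbf F$ is ordered. The left side does not involve $w$. Hence $e=0$, and $P$ is a sum of squares in $\mathbf F[\eta]$. The transfer principle, applied with the number and the degrees of the squares fixed, gives such a decomposition over $\mathbf R$. ∎

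The second lemma describes the sums of squares that can occur. This is where we need $r\ge2$.

**Lemma 3.3.** *Let $\Phi(X,Y,Z,W)$ be a real polynomial of degree at most two, where $W\in\mathbf R^{m\times m}$. If $\Phi(X,Y,Z,XY)$ is a sum of squares of polynomials, then there is $H\in\mathbf R^{m\times m}$ such that*
$$\Phi(X,Y,Z,W)\ge\langle H,XY-W\rangle\quad\text{for all }X,Y,Z,W.$$

*Proof.* Write $\Phi(X,Y,Z,XY)=\sum_jq_j^2$. For some constant $\gamma$,
$$|q_j|\le\gamma\,\big(1+\|X\|+\|Y\|+\|Z\|+\|XY\|\big).$$
Scaling $(X,Y,Z)$ to infinity shows that $q_j$ has degree at most two, and that its quadratic part $\beta_j$ satisfies $|\beta_j|\le\gamma\|XY\|$. In particular, $\beta_j$ vanishes when $X=0$ and when $Y=0$. It is therefore a bilinear form in $X$ and $Y$.

Take $X=ab^T$ and $Y=cd^T$. For fixed $a,d$, the bilinear form $(b,c)\mapsto\beta_j(ab^T,cd^T)$ vanishes whenever $b^Tc=0$. It is thus a multiple of $b^Tc$, with a factor that is bilinear in $(a,d)$. Since matrices of rank one span, $\beta_j$ is a linear function of $XY$. Consequently, $q_j=\lambda_j(X,Y,Z,XY)$ for an affine function $\lambda_j$.

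The polynomial $\Psi:=\Phi-\sum_j\lambda_j^2$ has degree at most two and vanishes when $W=XY$. Write
$$\Psi=\Psi_2(W)+\langle M(X)+M'(Y)+M''(Z)-H,\;W\rangle+\Psi_0(X,Y,Z),$$
where $\Psi_2$ is a quadratic form, $M,M',M''$ are linear, $H$ is constant and $\deg\Psi_0\le2$. We substitute $W=XY$ and compare degrees.

In degree four, $\Psi_2(XY)=0$. As $r\ge2$, the form $\Psi_2$ vanishes on all matrices of rank at most two. By polarization, $\Psi_2=0$.

In degree three, the terms $\langle M(X),XY\rangle$, $\langle M'(Y),XY\rangle$ and $\langle M''(Z),XY\rangle$ have different multidegrees, so each of them vanishes. The products $XY$ span $\mathbf R^{m\times m}$, so $M''=0$. The first term gives $X^TM(X)=0$. Let $x_1,\dots,x_r$ be the columns of $X$, and write $M(X)=\sum_iM_i(x_i)$. Given $i$, choose $j\ne i$. The part of $x_j^TM(X)$ that is bilinear in $(x_i,x_j)$ is $x_j^TM_i(x_i)$, so $M_i=0$. Thus $M=0$, and the same argument on the rows of $Y$ gives $M'=0$.

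What remains is $\Psi_0=\langle H,XY\rangle$. Therefore $\Phi=\sum_j\lambda_j^2+\langle H,XY-W\rangle$. ∎

*Proof of Proposition 3.1.* Let $\mathcal C$ be the closure of $\{x\in\mathcal P:F(x)\ge b\}$. This set is convex and invariant, and it contains $Q$. Let $\ell$ be any affine function that is nonnegative on $\mathcal C$. With $z=(A,B)$, define
$$\Phi(X,Y,Z,W):=\ell\big(uAu^T,\;v^TBv\big),\qquad u=u(X,Y,Z),\quad v=u(-X,-Y,W-Z).$$
This polynomial has degree at most two. By (2), $\Phi(X,Y,Z,XY)=\ell(u\cdot z)$, which is a sum of squares by Lemma 3.2. Let $H$ be given by Lemma 3.3. Using (3),
$$\ell(Tz)=\mathbf E\,\Phi\big(-Y_\zeta^T,\,Y_\zeta,\,-I_m,\,-2I_m\big)\ \ge\ \mathbf E\,\big\langle H,\;2I_m-Y_\zeta^TY_\zeta\big\rangle=0 .$$
By separation, $Tz\in\mathcal C$. Since $Tz\in\mathcal P$ and the concave function $F$ is continuous on the open set $\mathcal P$, we conclude that $F(Tz)\ge b$. ∎

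## 4. Proofs of the theorems

It remains to compute the effect of $T$ on the spectrum. We use one family of pairs for positive powers and another for negative powers.

**Lemma 4.1.** *Let $n=2m+r$ with $m\ge1$ and $r\ge2$.*

(a) *Let $t>0$, and let $c\in\mathbf R^{r-1}$ have nonnegative entries. There are pairs $z_\delta\in\mathcal P$ such that, as $\delta\downarrow0$ and up to the order of the entries,*
$$\nu(z_\delta)\to(\underbrace{0,\dots,0}_{m+1},\underbrace{t,\dots,t}_{m},c),\qquad \nu(Tz_\delta)\to(\underbrace{0,\dots,0}_{2m},mt,c).$$

(b) *Let $L>1$ and $0\le j\le r-1$. There is a pair $z\in\mathcal P$ such that $j+1$ entries of $\nu(z)$ equal $1$, all the others equal $L$, and*
$$\sigma_{m+j}(Tz)\le(m+j)(1+1/L).$$

*Proof.* Let $V:=2^{-1/2}(I_m;0;I_m)\in\mathbf R^{n\times m}$, which has orthonormal columns. Direct multiplication gives
$$\sqrt2\,u_\zeta V=(0;Y_\zeta;I_m),\qquad\sqrt2\,v_\zeta^TV=(I_m;Y_\zeta;0),\tag{6}$$
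$$\sqrt2\,u_\zeta^TV=(I_m;-Y_\zeta;0),\qquad\sqrt2\,v_\zeta V=(0;-Y_\zeta;I_m).\tag{7}$$
Moreover, all basis vectors of the middle block except the first are fixed by $u_\zeta$, $v_\zeta$ and their transposes.

(a) Let $A_0:=tVV^T+\operatorname{diag}\big(0_m,\operatorname{diag}(0,c),0_m\big)$ and $z_\delta:=(A_0+\delta I,A_0+\delta I)$. Then $\nu(z_\delta)$ is the spectrum of $A_0+\delta I$, which has the stated limit. By (3) and (6), with $\Delta:=\operatorname{diag}(mt,c)$,
$$T(A_0,A_0)=\Big(\operatorname{diag}\big(0_m,\Delta,\tfrac t2I_m\big),\ \operatorname{diag}\big(\tfrac t2I_m,\Delta,0_m\big)\Big).$$
The product of these two matrices is $\operatorname{diag}(0_m,\Delta^2,0_m)$. The second limit follows from the continuity of eigenvalues.

(b) Let $\Delta\in\mathbf S^r$ be diagonal, with its first $j+1$ entries equal to $1$ and the others equal to $L$. Take $z=(A,B)$ with
$$A:=\operatorname{diag}(L^{-1}I_m,\Delta,L^3I_m),\qquad B:=\operatorname{diag}(L^3I_m,\Delta,L^{-1}I_m).$$
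Then $\nu(z)$ is as stated. Writing $Tz=(\bar A,\bar B)$, we obtain from (3) and (7) that
$$V^T\bar AV=V^T\bar BV=\Big(1+\frac1{2L}\Big)I_m .$$
Append to $V$ the basis vectors of the middle block numbered $2,\dots,j+1$. The corresponding diagonal entries of $\bar A$ and $\bar B$ equal $1$. The resulting matrix has $m+j$ orthonormal columns. Using it for both $U$ and $V$ in Lemma 2.1 gives the bound. ∎

*Proof of Theorem 2.3.* Take $m:=\lfloor n/2\rfloor-1$, so that $r\in\{2,3\}$.

Suppose first that $0<s<1/2$. For $z\in\mathcal P$, the SDr set $\{h\ge f_s(z)\}$ contains the orbit of $z$ and is contained in $\{f_s\ge f_s(z)/\kappa\}$. Proposition 3.1 gives $f_s(Tz)\ge f_s(z)/\kappa$. By Lemma 4.1(a) with $t=1$ and $c=0$, we have $f_s(z_\delta)\to m$ and $f_s(Tz_\delta)\to m^{2s}$. Hence $\kappa\ge m^{1-2s}$.

Suppose next that $s<0$. The SDr set $\{h\le\kappa f_s(z)\}$ contains the orbit of $z$ and is contained in $\{f_s\le\kappa f_s(z)\}$. Proposition 3.1, applied to $-f_s$, gives $f_s(Tz)\le\kappa f_s(z)$. Take $z$ from Lemma 4.1(b) with $j=0$. Jensen's inequality, applied to the $m$ smallest entries of $\nu(Tz)$, yields
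$$f_s(Tz)\ge m\,(1+1/L)^{2s},\qquad\text{while}\qquad f_s(z)=1+(n-1)L^{2s}.\tag{8}$$
Letting $L\to\infty$, we get $\kappa\ge m$.

For the last claim, take $h:=n\,\sigma_1^{2s}$ if $s<0$, and $h:=n^{1-2s}\sigma_n^{2s}$ if $0<s<1/2$. In both cases $f_s\le h\le n^\rho f_s$. For rational $s$, these functions are SDr by (1) and the representability of scalar rational powers [3]. ∎

*Proof of Theorem 2.2.* Sufficiency follows from (1). For necessity, replacing $\varphi$ by $-\varphi$ if needed, assume that $F(A,B):=\operatorname{tr}\varphi(AB)$ has an SDr hypograph. Put $f(x):=\varphi(x^2)$, so that $F=\sum_if(\nu_i)$.

Since $F(xI,xI)=nf(x)$, the function $f$ is concave and semialgebraic. Concavity of $F$ between $(txI,t^{-1}xI)$ and $(t^{-1}xI,txI)$ gives $f\big(x(t+t^{-1})/2\big)\ge f(x)$ for all $t>0$. Thus $f$ is nondecreasing.

Take $m=2$ and $r=n-4$. Proposition 3.1 with $Q=\{F\ge F(z)\}$ shows that
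$$F(Tz)\ge F(z)\quad\text{for all }z\in\mathcal P.\tag{9}$$

Suppose that $f(x)\to-\infty$ as $x\downarrow0$. The Puiseux expansion of $f$ at $0$ then gives $f(x)\sim-\gamma x^{2s}$ for some $\gamma>0$ and $s<0$. Apply (9) to $tz$, divide by $\gamma t^{2s}$ and let $t\downarrow0$. We obtain $f_s(Tz)\le f_s(z)$ for all $z\in\mathcal P$. This contradicts (8), which holds equally for $m=2$, when $L$ is large.

Hence $f$ extends continuously to $0$. Now (9) and Lemma 4.1(a) give $f(2t)+f(0)\ge2f(t)$ for every $t>0$. A concave function with this property is affine on each interval $[0,2t]$. Therefore $f(x)=ax+b$. ∎

*Proof of Theorem 2.4.* Suppose that $h$ and $\kappa$ exist, and take $m=2$ and $r=n-4$. As in the concave case of Theorem 2.3, Proposition 3.1 gives
$$\sigma_k(Tz)\ge\sigma_k(z)/\kappa\quad\text{for all }z\in\mathcal P.\tag{10}$$

If $4\le k\le n-1$, apply Lemma 4.1(a) with $t=1$ and with $c$ made of $k-4$ zeros and $n-1-k$ ones. Then $\sigma_k(z_\delta)\to1$ and $\sigma_k(Tz_\delta)\to0$, contradicting (10).

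If $k\in\{2,3\}$, apply Lemma 4.1(b) with $j=k-2$. Then $\sigma_k(z)\ge L$ and $\sigma_k(Tz)\le2k$, contradicting (10) for large $L$. ∎

The theorems concern the whole domain $\mathcal P$, and Lemma 3.2 makes essential use of its unbounded orbits. On a compact convex subset of $\mathcal P$, piecewise linear functions already approximate $\sigma_k$ and the convex or concave $f_s$ to any accuracy. We have not settled representability in dimensions $n=3,4,5$, nor the best constant in Theorem 2.3.
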